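# A Stronger Signal Can Destroy Benign Overfitting in Binary Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto, Volgushev and Zwiernik showed that, for nearly orthogonal mixture data with label noise, benign overfitting of the maximum margin classifier extends to unequal sample norms and arbitrarily strong signals. We determine where this picture ends. Let $\varepsilon$ measure the departure from orthogonality and $R$ the spread of the norms. Their analysis requires $\varepsilon R\lesssim n^{-1/2}$. We show that the critical quantity is $\varepsilon^2R$. If it diverges, however slowly, the limiting test error can be any prescribed continuous function of the signal strength, with values between the Bayes risk and $1/2$. In particular, moving the classes apart can turn an optimal classifier into a coin flip. The examples are finite Gaussian mixtures whose noise is orthogonal to the signal. For such orthogonal noise, benign overfitting is guaranteed to survive an increase in signal if and only if $\varepsilon^2R\to0$. The same condition characterizes when the maximum margin and least squares interpolators must agree on test points. For least squares itself, benign overfitting survives without any near orthogonality of the samples.

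**Keywords:** benign overfitting; binary classification; label noise; maximum margin; near orthogonality.

## 1. Introduction

A predictor that fits noisy training data exactly can still predict almost optimally. This effect, known as benign overfitting (Bartlett et al., 2020), has been established for the maximum margin classifier in a growing range of mixture models. We study a basic question about its stability. If overfitting is benign and the two classes are moved further apart, with everything else unchanged, does it remain benign?

**Benign overfitting and signal strength: existing results.** In the usual model, $x=y\mu+z$ and each label is flipped with probability $\eta$. Chatterji and Long (2021) and Wang and Thrampoulidis (2022) treated noisy labels with (sub-)Gaussian $z$ and weak signals. Hashimoto, Volgushev and Zwiernik (2025), henceforth HVZ, covered strong signals and much more general $z$. They found a phase transition in $\|\mu\|$, beyond which their error bound levels off but never deteriorates. Tsigler et al. (2025) obtained bounds of a similar shape for ridge regression and the minimum norm least squares interpolator $w_{\rm LS}$.

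The general noisy theorem of HVZ rests on geometric conditions. The Gram matrix of the normalized noise vectors must be within $\varepsilon$ of the identity. Moreover, $\varepsilon R\sqrt n\le\eta/2$, where $R^2$ bounds the ratio of the largest squared norm to the harmonic mean of the squared norms. This inequality is used to show that every sample is a support vector, so that the maximum margin classifier $\hat w$ equals $w_{\rm LS}$ (see also Muthukumar et al., 2021; Hsu et al., 2021).

The closest work beyond this identity is Shamir (2023). For a fixed number of informative coordinates accompanied by nearly orthogonal ones, he shows that $\hat w$ asymptotically minimizes a squared hinge loss weighted by inverse squared norms. He deduces benign overfitting for mixtures of symmetric distributions. Our construction exploits the same hinge and the same weights.

**Overview of contributions.** We find how far the condition of HVZ can be relaxed, and what happens beyond that point. Table 1 summarizes the results.

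*Table 1. Nearly orthogonal data ($\varepsilon\to0$) with $z\perp\mu$.*

| Regime | $\hat w$ versus $w_{\rm LS}$ | Effect of a stronger signal on $\hat w$ | Source |
|---|---|---|---|
| $\varepsilon R\sqrt n\le\eta/2$ | equal | error bound decreases | HVZ |
| $\varepsilon^2R\to0$ | same limiting test scores | benign overfitting persists | Theorem 3.3 |
| $\varepsilon^2R\not\to0$ | test scores can differ | benign overfitting can be lost | Theorem 3.3 |
| $\varepsilon^2R\to\infty$ | either can be optimal while the other guesses | every error curve occurs | Theorem 3.1 |

The idea of prescribing an entire risk curve is due to Chen et al. (2021), who did so for linear regression as a function of the dimension. To our knowledge, even the loss of benign overfitting under a stronger signal had not been shown in the present model.

This failure differs from that of convex losses under label noise (Long and Servedio, 2010). When $z\perp\mu$, Jensen's inequality shows that projecting $w$ onto $\mu$ never increases the population risk of a convex margin loss.

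Section 2 fixes the setting and Section 3 states the results. Section 4 describes the construction and its geometry, and Section 5 discusses open questions. The longer proofs are in the appendices.

## 2. Setting and Notations

We work in model (M) of HVZ. Fix $\eta\in(0,1/2)$ and put $\kappa=1-2\eta$.

**(M)** The training data are $n$ i.i.d. copies of $(x,\tilde y)$, where
$$x=y\mu+z,\qquad \mu=te,\qquad \tilde y=sy .$$
Here $e\in\mathbb R^p$ is a unit vector and $t>0$. The variables $y,s,z$ are independent, $y$ is uniform on $\{\pm1\}$, and $s\in\{\pm1\}$ has $\mathbb P(s=-1)=\eta$.

The dimension and the law of $z$ may depend on $n$, but not on the signal strength $t$. Write $\bar z_i=\tilde y_iz_i$ and $\bar x_i=\tilde y_ix_i=s_i\mu+\bar z_i$. The two classifiers are
$$\hat w=\arg\min\{\|w\|:\langle w,\bar x_i\rangle\ge1\ \forall i\},\qquad w_{\rm LS}=X^{+}\tilde{\mathbf y},$$
where $X$ has rows $x_i$ and $X^+$ is its pseudoinverse. The first is the limiting direction of gradient descent on the logistic loss (Soudry et al., 2018).

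For an independent test point, we call $y\langle w,x\rangle$ the *test score* and set
$$\operatorname{err}(w)=\mathbb P_{(x,y)}\big(y\langle w,x\rangle\le0\big).$$
Ties aside, the error against the noisy label is $\eta+\kappa\operatorname{err}(w)$. A classifier is *benign* at a signal sequence $t_n$ if it fits the training labels with probability tending to one and $\operatorname{err}\to0$ in probability. If $z\perp e$, the Bayes risk equals $\eta$ for every $t$.

Let $Z$ and $\check Z$ have rows $z_i$ and $z_i/\|z_i\|$. The next definition is an asymptotic form of the events $E_1,\dots,E_5$ of HVZ.

**Definition 2.1.** Let $\varepsilon=\varepsilon_n\to0$ be positive and let $R=R_n\ge2$. A sequence of laws of $z$ belongs to $\mathcal C(\varepsilon,R)$ if there are sequences $M,\rho>0$ with $M\sqrt\rho\le R$ such that, with probability tending to one,
$$\|\check Z\check Z^\top-I_n\|\le\varepsilon,\qquad\|\check Ze\|\le\varepsilon,\qquad\max_i\|z_i\|\le M,\tag{1}$$
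and, in probability,
$$\frac1{n\rho}\sum_i\|z_i\|^{-2}\to1,\qquad\frac1{n\rho}\sum_is_i\|z_i\|^{-2}\to\kappa.\tag{2}$$
It belongs to $\mathcal C_\perp(\varepsilon,R)$ if also $z\perp e$ almost surely.

The phase transition of HVZ occurs at $t\asymp(n\rho)^{-1/2}$. Our examples have $n\rho=1$, so that $t\to\infty$ is the strong signal regime.

**Notations.** Limits are as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$ depend only on $\eta$. Matrix norms are spectral, $\Phi$ is the standard normal distribution function, and $\mathbf y,\tilde{\mathbf y}$ are the vectors of clean and observed training labels.

## 3. Main Results

### 3.1 Arbitrary test error curves

**Theorem 3.1.** *Suppose $\varepsilon\to0$ and $\varepsilon^2R\to\infty$. Let $F:(0,\infty)\to[0,1/2]$ be a pointwise limit of continuous functions. There is a sequence in $\mathcal C_\perp(\varepsilon,R)$ with $n\rho=1$, consisting of finite mixtures of centered Gaussian laws in dimension $p=O(n/\varepsilon^2)$, such that for every $t>0$*
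$$\operatorname{err}(\hat w)\to F(t)\quad\text{and}\quad\operatorname{err}(w_{\rm LS})\to0\qquad\text{in probability.}$$
*If $F$ extends continuously to $(0,\infty]$, these limits hold along every sequence $t_n\to t\in(0,\infty]$. The theorem also holds with $\operatorname{err}(w_{\rm LS})\to1/2$.*

For example, $\hat w$ can be benign for each $t\le1$ and no better than guessing for every signal sequence $t_n\ge2$. The set of $t$ at which it is benign can also be any closed subset of $(0,\infty)$, such as a Cantor set. The range $[0,1/2]$ is the largest possible, since Lemma 3.5 below gives $\langle\hat w,\mu\rangle>0$ w.h.p. throughout $\mathcal C_\perp$.

No degree of near orthogonality excludes these examples, since one may take $\varepsilon=e^{-n}$. In the other direction, $p/n$ and $\max_i\|z_i\|/\min_i\|z_i\|$ can both diverge arbitrarily slowly (see the end of Appendix B). If only pairwise angles are controlled, the norms can even be asymptotically equal.

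**Corollary 3.2.** *For every $F$ as in Theorem 3.1, there are finite centered Gaussian mixtures with $z\perp e$ such that*
$$\frac{\max_i\|z_i\|}{\min_i\|z_i\|}=1+o_P(1),\qquad\max_{i\ne j}|\cos\angle(z_i,z_j)|=O_P\Big(\frac{\log^5n}{\sqrt n}\Big),$$
*and $\operatorname{err}(\hat w)\to F(t)$ in probability for every $t>0$.*

### 3.2 The sharp threshold

**Theorem 3.3.** *Let $\varepsilon\to0$ and $R\ge2$. The following are equivalent.*

*(a) $\varepsilon^2R\to0$.*

*(b) For every member of $\mathcal C(\varepsilon,R)$ and every signal sequence, $\langle\hat w-w_{\rm LS},x\rangle\to0$ in probability at an independent test point $x$.*

*(c) For every member of $\mathcal C_\perp(\varepsilon,R)$ and all sequences $t_n\le t_n'$, if $\hat w$ is benign at $t_n$, then it is benign at $t_n'$.*

For these two conclusions, the requirement $\varepsilon\lesssim R^{-1}n^{-1/2}$ of HVZ can thus be weakened to $\varepsilon\ll R^{-1/2}$, and no further. Statement (b) is on the natural scale, because $\langle\hat w,\mu\rangle\asymp1$ when $t\gtrsim(n\rho)^{-1/2}$.

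### 3.3 The least squares interpolator

For $w_{\rm LS}$, persistence needs no control of angles, norms or moments.

**Theorem 3.4.** *For any $n$, any law with $z\perp e$ and any $t>0$, let $E(t)$ be the expectation of $\operatorname{err}(w_{\rm LS})$ at signal strength $t$. Then*
$$\sup_{t'\ge t}E(t')\le2E(t)+(2E(t))^\eta+\mathbb P(ZZ^\top\text{ is singular}).$$

### 3.4 Proof sketch and two basic lemmas

We replace the identity $\hat w=w_{\rm LS}$ by a fixed point equation. Given scales $r_i>0$, let $U$ have rows $u_0=e$ and $u_i=\bar z_i/r_i$ for $1\le i\le n$. Put
$$\Delta=UU^\top-I_{n+1},\qquad S=\sum_ir_i^{-2},\qquad\hat\kappa=\frac1S\sum_i\frac{s_i}{r_i^2},\qquad T=t^2S,$$
$$\bar b=\frac{\hat\kappa T}{1+T},\qquad\gamma_i(b)=\frac{1-bs_i}{r_i},\qquad\bar\beta=\big(\bar b/t,\gamma_1(\bar b),\dots,\gamma_n(\bar b)\big).$$

**Lemma 3.5.** *Suppose $\|\Delta\|\le\delta\le1/2$ and $\kappa/2\le\hat\kappa\le1-\eta$. Then $\hat w$ exists and equals $U^\top\beta$ for some $\beta$ with $\|\beta\|\le2\sqrt S$. With $b=\langle\hat w,\mu\rangle$,*
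$$\beta_i=\big(\gamma_i(b)-(\Delta\beta)_i\big)_+,\qquad1\le i\le n,\tag{3}$$
$$|b-\bar b|\le C\delta,\qquad\|\beta-\bar\beta\|\le C\delta\sqrt S.\tag{4}$$
*If every $z_i\perp e$, then also $|b-\bar b|\le C\delta\bar b$. All of this holds for $w_{\rm LS}$, with the positive part removed from (3).*

The proof is in Appendix A. For $\Delta=0$, the lemma reduces to the orthogonal decomposition in Section 4.3 of HVZ.

By (4), the two classifiers differ by $O(\varepsilon\sqrt S)$. A unit vector in the span of $e$ and the training data has inner product $O_P(\varepsilon R/\sqrt S)$ with a fresh noise vector. The product of these bounds is $\varepsilon^2R$, and the construction in Section 4 attains both at once.

For persistence, we show that the test score is exactly or approximately affine in $b$, with slope $1-k^\top\mathbf y$ for a vector $k$ independent of the training labels. The next lemma shows that a negative slope would already have caused errors at the weaker signal.

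**Lemma 3.6.** *If $k\in\mathbb R^n$ is independent of $(\mathbf y,\tilde{\mathbf y})$ and $h>0$, then*
$$\mathbb P(k^\top\mathbf y>h)\le\mathbb P\big(k^\top\mathbf y>h,\ k^\top\tilde{\mathbf y}<-h\big)^\eta.$$

*Proof.* We use the reverse hypercontractive inequality of Borell (1982), in the form of Mossel et al. (2006, Corollary 3.3) with both exponents equal to $2\eta$. It states that, for $A,B\subset\{\pm1\}^n$,
$$\mathbb P(\mathbf y\in A,\tilde{\mathbf y}\in B)\ge\{\mathbb P(\mathbf y\in A)\,\mathbb P(\mathbf y\in B)\}^{1/(2\eta)}.$$
Condition on $k$ and take $A=\{v:k^\top v>h\}$ and $B=-A$. Then average over $k$ using Jensen's inequality. ∎

*Proof of Theorem 3.4.* Let $\mathcal A$ be the event that $A=ZZ^\top$ is invertible. On $\mathcal A$, the shortest interpolator with $\langle w,\mu\rangle=b$ is $(b/t)e+Z^\top A^{-1}(\tilde{\mathbf y}-b\mathbf y)$. Minimizing its norm over $b$ gives the coefficient and test score of $w_{\rm LS}$:
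$$b(t)=\frac{\mathbf y^\top A^{-1}\tilde{\mathbf y}}{t^{-2}+\mathbf y^\top A^{-1}\mathbf y},\qquad m(t)=k^\top\tilde{\mathbf y}+b(t)(1-k^\top\mathbf y),\qquad k=yA^{-1}Zz.$$
Set $k=0$ outside $\mathcal A$. Then $k$ is independent of $(\mathbf y,\tilde{\mathbf y})$.

Let $\mathcal B=\mathcal A\cap\{m(t)\le0\text{ or }b(t)\le0\}$. If $b(t)\le0$, at least one of the two values of the test label $y$ gives $m(t)\le0$. Hence $\mathbb P(\mathcal B)\le2E(t)$.

The event $\{k^\top\mathbf y>1,\ k^\top\tilde{\mathbf y}<-1\}$ is contained in $\mathcal B$, so Lemma 3.6 gives $\mathbb P(k^\top\mathbf y>1)\le(2E(t))^\eta$. On $(\mathcal A\setminus\mathcal B)\cap\{k^\top\mathbf y\le1\}$, we have $b(t')\ge b(t)>0$ and therefore $m(t')\ge m(t)>0$ for all $t'\ge t$. ∎

## 4. Geometry behind the Loss of Benign Overfitting

### 4.1 A mixture with three scales

Fix $\Lambda>0$ and a finitely supported random pair $(\lambda,\nu)\in(0,1]\times[-1,1]$. Define
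$$\varphi(x)=\Lambda\,\mathbb E[\lambda\nu\,\Phi(x/\lambda)],\qquad x\in(0,\infty].\tag{5}$$
The functions of this form make up the linear span $\mathcal V$ of $\{x\mapsto\Phi(cx):c\ge1\}$.

Put $a=\sqrt\varepsilon/8$ and $q=\lceil n/a^4\rceil$. Choose integers $1\ll n_1\ll n_2\ll n$ and let $n_3=n-n_1-n_2$. The feature space is the orthogonal sum
$$\mathbb Re\oplus(\mathbb R^{n_1}\oplus\mathbb R^{n_1})\oplus H_1\oplus H_2\oplus H_3,\qquad\dim H_j=q.$$
Draw a type $J$ with $\mathbb P(J=j)=n_j/n$. Given $J$, draw independently the pair $(\lambda,\nu)$, a vector $G\sim N(0,I_{n_1})$, and a vector $\zeta\sim N(0,I_q/q)$ in $H_J$. Set
$$z=L_J\Big(\zeta+\frac a{\sqrt{n_J}}\,h_J\Big),\tag{6}$$
where $L_J>0$ and $h_J\in\mathbb R^{n_1}\oplus\mathbb R^{n_1}$ are as follows.

| $J$ | $L_J$ | $h_J$ |
|---|---|---|
| 1 | $\sqrt{n_1}$ | $(G,0)$ |
| 2 | $\sqrt{n_2}/a^2$ | $(\lambda G,\nu G)$ |
| 3 | $\Lambda\sqrt{n_3}/a^4$ | $(0,G)$ |

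For $t\in(0,\infty]$, define
$$b_t=\frac{\kappa}{1+t^{-2}},\qquad N_t^2=(1-\eta)(1-b_t)^2+\eta(1+b_t)^2,\qquad x_\pm(t)=\frac{1\pm b_t}{N_t},$$
$$\sigma_\varphi(t)=N_t\big|(1-\eta)\varphi(x_-(t))+\eta\,\varphi(x_+(t))\big|.$$

**Proposition 4.1.** *The laws (6) belong to $\mathcal C_\perp(\varepsilon,R)$, with $n\rho=1$, whenever $\varepsilon^2R\ge2^{13}\Lambda$.*

*Let $t_n\to t\in(0,\infty]$. Given the training data, the score of $\hat w$ at a test point of type 3 is Gaussian. Its mean and standard deviation converge in probability to $b_t$ and $\sigma_\varphi(t)$. Consequently, in probability,*
$$\operatorname{err}(\hat w)\to\Phi\big(-b_t/\sigma_\varphi(t)\big),$$
*where the limit is $0$ if $\sigma_\varphi(t)=0$. The same holds for $w_{\rm LS}$, with $N_t|\varphi(\infty)|$ in place of $\sigma_\varphi(t)$.*

The proof is in Appendix B.

### 4.2 How the signal reaches the test point

Informally, the separation of scales turns (3) into a feedforward network with one hidden layer of rectified linear units.

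Type 1 points are the shortest and hence the most expensive to fit. They determine $b_t$ and leave a random vector in the first copy of $\mathbb R^{n_1}$. This vector shifts the margins of the type 2 points by amounts of order one, so some of those points cease to be support vectors. The signal decides which ones, through the thresholds $1\mp b_t$.

The remaining type 2 points leave a vector in the second copy of $\mathbb R^{n_1}$. That vector perturbs the scores of type 3 points, which carry almost all of the probability. The pair $(\lambda,\nu)$ supplies the input and output weights of the hidden layer, and arbitrary error curves follow from its approximation power.

None of this is visible in the distance from $\mu$ to the decision boundary. By Lemma 3.5, in all these examples
$$\frac{\|\hat w\|^2}{\langle\hat w,\mu\rangle^2}\to\frac1{t^2}+\frac{N_t^2}{b_t^2},$$
which decreases in $t$ and does not depend on $\varphi$. Theorem 3.6 of HVZ expresses the excess risk through this ratio when the direction of $z$ is nearly uniform and independent of its norm. Near orthogonality cannot replace that assumption. The upper bound in their Theorem 3.5 is not contradicted, since it carries the factor $\|\mathbb Ezz^\top\|$, which is large here.

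## 5. Discussion and future directions

For nearly orthogonal data with noise orthogonal to the signal, $\varepsilon^2R\to0$ is the exact condition under which a stronger signal cannot destroy benign overfitting. When $\varepsilon^2R\to\infty$, the error curve can have any shape, even though the angle between $\hat w$ and $w_{\rm LS}$ tends to zero.

Our examples are designed, and they couple the norm of $z$ to its direction. We do not know whether such behavior is possible when the two are independent. Our persistence results assume $z\perp\mu$, although the agreement of test scores in Theorem 3.3(b) does not. Removing that assumption, and allowing $\eta\to0$, remain open.

## Appendix A. Proof of Lemma 3.5

The rows of $U$ are linearly independent, and hence so are the vectors $\bar x_i=s_ite+r_iu_i$. Both interpolators therefore exist.

The Karush–Kuhn–Tucker conditions give $\hat w=\sum_i\alpha_i\bar x_i$, with $\alpha_i\ge0$ and $\alpha_i(\langle\hat w,\bar x_i\rangle-1)=0$. Put $\beta_0=t\sum_is_i\alpha_i$ and $\beta_i=r_i\alpha_i$. Then $\hat w=U^\top\beta$ and
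$$\tfrac12\|\beta\|^2\le\|\hat w\|^2=\sum_i\alpha_i\le\sqrt S\,\|\beta\|.$$
Thus $\|\beta\|\le2\sqrt S$, and $\xi=\Delta\beta$ satisfies $\|\xi\|\le2\delta\sqrt S$. Since $\langle\hat w,u_i\rangle=\beta_i+\xi_i$, the $i$th constraint reads $\beta_i\ge\gamma_i(b)-\xi_i$, with equality if $\beta_i>0$. This is (3).

Let $\hat\eta=(1-\hat\kappa)/2\in[\eta/2,1/2]$ and
$$\psi(b)=\frac1S\sum_i\frac{s_i\,(\gamma_i(b))_+}{r_i}=(1-\hat\eta)(1-b)_+-\hat\eta(1+b)_+.$$
Substituting (3) into $b/t=\beta_0+\xi_0=t\sum_is_i\beta_i/r_i+\xi_0$ gives
$$|b/T-\psi(b)|\le\frac{\|\xi\|}{\sqrt S}+\frac{|\xi_0|}{tS}\le2\delta(1+T^{-1/2}).$$
The function $b\mapsto b/T-\psi(b)$ vanishes at $\bar b$ and has slope at least $1/T+\hat\eta$. Therefore
$$|b-\bar b|\le\frac{2\delta(T+\sqrt T)}{1+\hat\eta T}\le C\delta\min\{1,\sqrt T\}.$$
If every $z_i\perp e$, then $\xi_0=0$. The term $\sqrt T$ in the numerator is then absent, and $|b-\bar b|\le C\delta\bar b$.

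Finally, $|\beta_0-\bar\beta_0|\le|b-\bar b|/t+|\xi_0|$. For $i\ge1$ we have $\gamma_i(\bar b)>0$, so $|\beta_i-\bar\beta_i|\le|b-\bar b|/r_i+|\xi_i|$. This proves (4).

For $w_{\rm LS}$, all constraints are equalities and the $\alpha_i$ have arbitrary signs. The same proof applies with $\psi(b)=\hat\kappa-b$. ∎

## Appendix B. Proofs of Proposition 4.1 and Theorem 3.1

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-x^2/2}$, an $N\times q$ standard Gaussian matrix has norm at most $\sqrt q+\sqrt N+x$ and, if $N\le q$, smallest singular value at least $\sqrt q-\sqrt N-x$.

### B.1 Proof of Proposition 4.1

Absorb the sign $\tilde y_i$ into $(\zeta_i,G_i)$. Then $\bar z_i$ has the form (6) and is independent of $s_i$. Let $I_j$ index the samples of type $j$, so that $|I_j|/n_j\to1$ in probability. Take $r_i=L_{J_i}$.

**Step 1: geometry.** W.h.p., for each $j$, the matrix with rows $\zeta_i$, $i\in I_j$, has singular values in $[1-2a^2,1+2a^2]$. Also w.h.p., the matrix with rows $G_i$, $i\in I_j$, has norm at most $2.5\sqrt{n_j}$. The spaces $H_j$ are orthogonal, so
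$$\|\Delta\|\le5a^2+(1+2+1)(2.5)^2a^2=30a^2.$$
In particular, $|\|z_i\|^2/r_i^2-1|\le30a^2$, and
$$\|\check Z\check Z^\top-I\|\le\frac{60a^2}{1-30a^2}\le\varepsilon$$
for large $n$. Types 2 and 3 contribute $O_P(a^4)$ to $S$, so $S\to1$ and $\hat\kappa\to\kappa$ in probability. Thus (1) and (2) hold with $\rho=1/n$ and $M=2L_3$. Moreover, $M\sqrt\rho\le2\Lambda/a^4=2^{13}\Lambda/\varepsilon^2$.

**Step 2: the fixed point.** Write $\beta^{(j)}$, $\gamma^{(j)}$ and $\Delta_{jl}$ for blocks indexed by types. Row and column $0$ of $\Delta$ vanish, and $\Delta_{13}=0$. Put $\tau_i=1-b_ts_i$. Lemma 3.5 gives $b=b_t+o_P(1)$ and, in Euclidean norm,
$$\beta^{(1)}=\frac{(\tau_i)_{i\in I_1}}{\sqrt{n_1}}+o_P(1),\qquad\|\beta^{(2)}\|=O_P(a^2).$$
By (3),
$$\|\beta^{(3)}\|\le\|\gamma^{(3)}(b)\|+30a^2\big(\|\beta^{(2)}\|+\|\beta^{(3)}\|\big),$$
so $\|\beta^{(3)}\|=O_P(a^4)$. It follows that $\|\Delta_{22}\beta^{(2)}+\Delta_{23}\beta^{(3)}\|=O_P(a^4)$.

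The entries of $\Delta_{21}$ are $a^2\lambda_i\langle G_i,G_l\rangle/\sqrt{n_1n_2}$. Let $v=n_1^{-1}\sum_{l\in I_1}\tau_lG_l$. Since $\|\Delta_{21}\|\le30a^2$ and the positive part is 1-Lipschitz, (3) yields
$$\beta^{(2)}=\frac{a^2}{\sqrt{n_2}}\big((\tau_i-\lambda_i\langle G_i,v\rangle)_+\big)_{i\in I_2}+o_P(a^2).$$
The component of $\hat w$ in the second copy of $\mathbb R^{n_1}$ is
$$\theta=\frac a{\sqrt{n_2}}\sum_{i\in I_2}\beta_i\nu_iG_i+\frac a{\sqrt{n_3}}\sum_{i\in I_3}\beta_iG_i.$$
The matrix bounds of Step 1 therefore give
$$a^{-3}\theta=\frac1{n_2}\sum_{i\in I_2}\nu_i(\tau_i-\lambda_i\langle G_i,v\rangle)_+G_i+o_P(1).\tag{7}$$

**Step 3: averaging.** Given the types and the $s_i$, the vector $v$ is centered Gaussian with covariance $(n_1^{-2}\sum_{l\in I_1}\tau_l^2)I_{n_1}$. Hence $\|v\|\to N_t$ in probability.

Given the types and $v$, the summands in (7) are i.i.d. Their expected squared norm is at most $C(1+\|v\|^2)n_1$. By Gaussian integration by parts, their mean is
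$$-v\,\mathbb E_{\lambda,\nu,\tau}\Big[\lambda\nu\,\Phi\Big(\frac{\tau}{\lambda\|v\|}\Big)\Big]=-\frac v\Lambda\Big\{(1-\eta)\varphi\Big(\frac{1-b_t}{\|v\|}\Big)+\eta\,\varphi\Big(\frac{1+b_t}{\|v\|}\Big)\Big\}.$$
Since $n_1/n_2\to0$, Chebyshev's inequality gives $\Lambda a^{-3}\|\theta\|\to\sigma_\varphi(t)$ in probability.

**Step 4: the test score.** At a test point of type 3, the score is conditionally Gaussian with mean $b$ and variance
$$\Lambda^2a^{-6}\|\theta\|^2+\frac{L_3^2}q\Big\|\sum_{i\in I_3}\beta_i\zeta_i\Big\|^2.$$
The second term is $O_P(n/q)=o_P(1)$. Types 1 and 2 have total probability $o(1)$, so the claim for $\hat w$ follows.

For $w_{\rm LS}$, remove the positive parts. The mean in Step 3 becomes $-v\,\mathbb E[\lambda\nu]=-v\varphi(\infty)/\Lambda$, and the rest is unchanged. ∎

### B.2 Prescribing the standard deviation

**Lemma B.1.** *Let $t_0,\delta>0$ and $\ell\ge0$, and let $\sigma\ge0$ be continuous on $[t_0,\infty]$. There is $\varphi\in\mathcal V$ with*
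$$\varphi(\infty)=\ell,\qquad\sigma_\varphi(t_0)=\sigma(t_0),\qquad\sup_{[t_0,\infty]}|\sigma_\varphi-\sigma|\le\delta.$$

*Proof.* Put $x_0=x_-(\infty)>0$. We first show that $\mathcal V$ is dense in $C[x_0,\infty]$. Suppose a finite signed measure $\pi$ annihilates $\mathcal V$. Differentiating $\int\Phi(cx)\,d\pi(x)=0$ gives
$$\int_{[x_0,\infty)}xe^{-c^2x^2/2}\,d\pi(x)=0\qquad(c>1).$$
By uniqueness of Laplace transforms, $\pi$ vanishes on $[x_0,\infty)$, and then $\pi(\{\infty\})=0$ as well. Density follows from the Hahn–Banach and Riesz representation theorems.

Next,
$$x_-(t)^{-2}=1-\eta+\eta\Big(\frac{1+b_t}{1-b_t}\Big)^2,\qquad x_+(t)^{-2}=\eta+(1-\eta)\Big(\frac{1-b_t}{1+b_t}\Big)^2.$$
Thus $x_-$ maps $[t_0,\infty]$ homeomorphically onto a compact subinterval of $[x_0,1)$, while $x_+$ takes values in $[1,\eta^{-1/2}]$. We can therefore choose $f\in C[x_0,\infty]$ with
$$f(x_-(t))=\frac{\sigma(t)}{(1-\eta)N_t},\qquad f=0\text{ on }[1,\eta^{-1/2}],\qquad f(\infty)=\ell.$$

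It remains to approximate $f$ uniformly by elements of $\mathcal V$ that agree with it at $x_-(t_0)$, $x_+(t_0)$ and $\infty$. Evaluation at these three points maps $\mathcal V$ onto a dense subspace of $\mathbb R^3$, hence onto $\mathbb R^3$. A fixed linear right inverse of this map corrects any uniform approximation at these points, and increases its error by at most a constant factor. ∎

### B.3 Proof of Theorem 3.1

Choose continuous functions $F_j:(0,\infty]\to(0,1/2)$ that converge pointwise to $F$ on $(0,\infty)$. If $F$ is continuous on $(0,\infty]$, choose them to converge uniformly. Apply Lemma B.1 on $[1/j,\infty]$ to $\sigma(t)=-b_t/\Phi^{-1}(F_j(t))$. This gives $\varphi_j\in\mathcal V$ with $\varphi_j(\infty)=0$ and
$$\sup_{t\ge1/j}\big|\Phi(-b_t/\sigma_{\varphi_j}(t))-F_j(t)\big|\le1/j.$$
Represent $\varphi_j$ as in (5), with some $\Lambda_j\ge1$.

By Proposition 4.1 and compactness of $[1/j,\infty]$, there are integers $m_1<m_2<\cdots$ such that the following hold for the $j$th law and all $n\ge m_j$.

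- We have $\varepsilon^2R\ge2^{13}\Lambda_j$.
- With probability at least $1-1/j$, the bounds (1) hold and both quantities in (2) are within $1/j$ of their limits.
- For each $t\ge1/j$, with probability at least $1-1/j$, we have $|\operatorname{err}(\hat w)-F_j(t)|\le2/j$ and $\operatorname{err}(w_{\rm LS})\le1/j$.

Using the $j$th law for $m_j\le n<m_{j+1}$ proves the stated limits. The dimension is $1+2n_1+3q=O(n/\varepsilon^2)$.

For the last assertion, take $\varphi_j(\infty)=j$ instead. Since $N_t\ge\sqrt\eta$, the limiting error of $w_{\rm LS}$ then tends to $1/2$ as $j\to\infty$, uniformly in $t$. ∎

*Remark.* Given $\omega\to\infty$ with $\omega\le\sqrt n$, take $\varepsilon=\omega^{-1/10}$, $R=\omega^{1/4}$, $n_1=\lfloor n/\omega\rfloor$ and $n_2=\lfloor n/\sqrt\omega\rfloor$. Then $p=O(n\omega^{1/5})$, and the ratio of the largest to the smallest norm is $O_P(R\sqrt{n/n_1})=O_P(\omega^{3/4})$.

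## Appendix C. Proof of Theorem 3.3

For a member of $\mathcal C(\varepsilon,R)$, take $r_i=\|z_i\|$. Then Lemma 3.5 applies w.h.p. with $\delta=2\varepsilon$, and $S/(n\rho)\to1$ in probability. A double sample argument controls fresh points.

**Lemma C.1.** *If $c\in\mathbb R^{n+1}$ is a function of the training sample, then*
$$|\langle U^\top c,z\rangle|\le O_P(1)\,\varepsilon R\,\|c\|/\sqrt S.$$

*Proof.* Draw $m=\lfloor n/2\rfloor$ fresh copies $z_j'$, and let $\check Z'$ be their normalized matrix. Split the training sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each half, together with the fresh copies, is an i.i.d. sample of size at most $n$. The bounds (1) pass to subsamples. Hence w.h.p. $\|\check Z'U^\top\|\le\sqrt3\,\varepsilon$ and $\max_j\|z_j'\|\le M$. On this event,
$$\frac1m\sum_j\langle U^\top c,z_j'\rangle^2\le\frac{9\varepsilon^2M^2\|c\|^2}n.$$
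So at most a fraction $9/K^2$ of the fresh copies satisfy $|\langle U^\top c,z_j'\rangle|>K\varepsilon M\|c\|/\sqrt n$. Taking expectations bounds the probability of this inequality by $9/K^2+o(1)$. Finally, $M/\sqrt n\le R/\sqrt{n\rho}$. ∎

**(a) implies (b).** Apply (4) to both classifiers, and then Lemma C.1 to the difference of their coefficient vectors. This gives $\langle\hat w-w_{\rm LS},x\rangle=O_P(\varepsilon+\varepsilon^2R)$.

**(a) implies (c).** Use the same training and test variables at both signal strengths, and let primes refer to $t'$. We may assume $t<t'$. Since $z\perp e$, coordinate $0$ affects neither $\xi=\Delta\beta$ nor $\langle\hat w,z\rangle$, and we drop it. By Lemma 3.5, w.h.p. $b,b'\in(0,1-\eta/2]$.

*Step 1: $b\le b'$.* Write $w=(b/t)e+v$ with $v\perp e$. The constraints on $(b,v)$ do not involve $t$, and the objective is $b^2/t^2+\|v\|^2$. Adding the two optimality inequalities gives $(t^{-2}-t'^{-2})(b^2-b'^2)\le0$.

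*Step 2: the slope is positive.* Let $k_i=y\langle z_i,z\rangle/\|z_i\|^2$, with $k_i=0$ if $z_i=0$. The vector $k$ is independent of $(\mathbf y,\tilde{\mathbf y})$. Since $\gamma_i(b)>0$, equation (3) gives $\|\beta-\gamma(b)\|\le\|\xi\|\le C\varepsilon\sqrt S$. By Lemma C.1, the test score is therefore
$$m=k^\top\tilde{\mathbf y}+b(1-k^\top\mathbf y)+o_P(1).$$
If $k^\top\mathbf y>1/2$ and $k^\top\tilde{\mathbf y}<-1/2$, the main term is at most $-(1-b)/2\le-\eta/4$. Benign overfitting at $t$ gives $\mathbb P(m\le0)\to0$, so this event has vanishing probability. By Lemma 3.6,
$$\mathbb P(k^\top\mathbf y>1/2)\to0.\tag{8}$$

*Step 3: the increment.* The difference $b'-b$ may be very small, so we need an error term proportional to it. By (3),
$$\|\beta'-\beta\|\le(b'-b)\sqrt S+2\varepsilon\|\beta'-\beta\|.$$
Hence $\|\xi'-\xi\|\le C\varepsilon(b'-b)\sqrt S$. Define
$$D=(\beta'-\beta)-(\gamma(b')-\gamma(b)).$$
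If $\beta_i$ and $\beta_i'$ are both positive, then $D_i=\xi_i-\xi_i'$. Otherwise (3) forces $\max\{\xi_i,\xi_i'\}\ge\eta/(2r_i)$, and also gives $|D_i|\le|\xi_i'-\xi_i|+2(b'-b)/r_i$. In both cases,
$$|D_i|\le|\xi_i'-\xi_i|+\frac4\eta(b'-b)\big(|\xi_i|+|\xi_i'|\big).$$
Thus $\|D\|\le C\varepsilon(b'-b)\sqrt S$, and Lemma C.1 yields
$$m'-m=(b'-b)\big(1-k^\top\mathbf y+O_P(\varepsilon^2R)\big).$$
By Step 1 and (8), $m'\ge m>0$ w.h.p. This proves (c).

**If (a) fails, then (b) and (c) fail.** Suppose $\varepsilon^2R\ge c>0$ for $n$ in an infinite set $\mathcal N$. Lemma B.1 with $t_0=1$ provides $\varphi\in\mathcal V$ such that
$$\varphi(\infty)=0,\qquad\sigma_\varphi(1)=0,\qquad\sigma_\varphi>0\text{ on }[2,\infty].$$
Decreasing $\Lambda$ in (5) preserves these properties, so we may assume $2^{13}\Lambda\le c$. Use the law (6) for $n\in\mathcal N$.

For other $n$, take $z\sim N(0,(n/q')I_{q'})$ on $e^\perp$, with $q'=\lceil n/\varepsilon^3\rceil$. The singular value bound puts these laws in $\mathcal C_\perp(\varepsilon,2)$ with $n\rho=1$. By Lemmas 3.5 and C.1, their test score at $t=1$ tends to $\kappa/2$.

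The combined sequence lies in $\mathcal C_\perp(\varepsilon,R)$, and $\hat w$ is benign at $t=1$. At $t=2$ and along $\mathcal N$, Proposition 4.1 shows that the score of $\hat w$ has a nondegenerate Gaussian limit, while that of $w_{\rm LS}$ tends to the constant $b_2$. Hence both (b) and (c) fail. ∎

## Appendix D. Proof of Corollary 3.2

Take the laws of Appendix B.3 with
$$\varepsilon=1/\log n,\qquad R=\log^3n,\qquad n_1=\lfloor n/\log^2n\rfloor,\qquad n_2=\lfloor n/\log n\rfloor.$$
Replace $z$ by $(z,ng)$, where $g\sim N(0,I_d)$ is independent of everything else and $d=\lfloor n/\log^9n\rfloor$. W.h.p. the original vectors have norm at most $R\sqrt n$, and $\max_{i,j}|\langle g_i,g_j\rangle/d-\mathbf 1_{i=j}|=O(\sqrt{\log n/d})$. This gives the claims about norms and angles.

Fix $t$. Let $w^*=\sum_i\alpha_i\bar x_i$ be the original maximum margin classifier, and let $(w,c/n)$ be the new one. Put $\bar g_i=\tilde y_ig_i$. These vectors are standard Gaussian and independent of the original sample. We have
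$$\|w\|\le\|w^*\|,\qquad\langle w,\bar x_i\rangle+\langle c,\bar g_i\rangle\ge1.$$
Multiply the constraints by $\alpha_i$, sum, and use $\sum_i\alpha_i=\|w^*\|^2$. Since $\|\alpha\|\le\|\beta\|/\sqrt{n_1}$, this gives
$$\|w-w^*\|^2\le2\Big\langle c,\sum_i\alpha_i\bar g_i\Big\rangle\le\|c\|\,O_P\big(\sqrt{d/n_1}\big).\tag{9}$$

Let $I=\{i\in I_1:\alpha_i>0\}$. We have $\bar\beta_i\ge\eta/\sqrt{n_1}$ on $I_1$, so (4) gives $|I|/n_1\to1$ in probability. For $i\in I$ the original constraint is tight, and hence
$$\langle c,\bar g_i\rangle_-\le|\langle w-w^*,\bar x_i\rangle|.\tag{10}$$

Let $\Gamma$ have rows $\bar g_i$, $i\in I$. For a fixed unit vector $u$, Gaussian concentration gives $\|(\Gamma u)_-\|\ge0.6\sqrt{|I|}$, except with probability exponentially small in $|I|$. The unit sphere has a $1/10$-net with at most $21^d$ points. Also, $d=o(n_1)$ and $\|\Gamma\|\le2\sqrt{|I|}$ w.h.p. Therefore, w.h.p., $\|(\Gamma u)_-\|\ge0.4\sqrt{|I|}\,\|u\|$ for all $u$.

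The matrix with rows $\bar x_i$, $i\in I$, has norm $O_P(\sqrt{n_1})$. So (10) gives $\|c\|\le O_P(1)\|w-w^*\|$. Combined with (9), this yields
$$\|w-w^*\|+\|c\|=O_P\big(\sqrt{d/n_1}\big)=O_P(\log^{-7/2}n).$$
For the original law and large $n$,
$$\|\mathbb Ezz^\top\|\le\sum_j\frac{n_j}nL_j^2\Big(\frac1q+\frac{2a^2}{n_j}\Big)\le R^2=\log^6n.$$
The old and new test scores therefore differ by $O_P(\log^{-1/2}n)$.

At a test point of type 3, the old score is conditionally Gaussian with mean tending to $b_t>0$. Whatever its variance, w.h.p. its conditional probability of lying in $[-\delta,\delta]$ is at most $C\delta/b_t$, for $\delta\le b_t/4$. The two test errors thus differ by $o_P(1)$, which proves the corollary. ∎

## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

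Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *J. Mach. Learn. Res.* 22.

Chen, L., Min, Y., Belkin, M. and Karbasi, A. (2021). Multiple descent: Design your own generalization curve. *NeurIPS*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Hashimoto, I., Volgushev, S. and Zwiernik, P. (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

Hsu, D., Muthukumar, V. and Xu, J. (2021). On the proliferation of support vectors in high dimensions. *AISTATS*.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Mach. Learn.* 78.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154. arXiv:math/0410560.

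Muthukumar, V., Narang, A., Subramanian, V., Belkin, M., Hsu, D. and Sahai, A. (2021). Classification vs regression in overparameterized regimes: Does the loss function matter? *J. Mach. Learn. Res.* 22.

Shamir, O. (2023). The implicit bias of benign overfitting. *J. Mach. Learn. Res.* 24. arXiv:2201.11489.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* 19.

Tsigler, A., Chamon, L. F. O., Frei, S. and Bartlett, P. L. (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

Wang, K. and Thrampoulidis, C. (2022). Binary classification of Gaussian mixtures: Abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.* 4.
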